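\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{keylem}{Lemma}
\renewcommand{\thekeylem}{\Alph{keylem}}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[A Hoffmann-J{\o}rgensen inequality for DPP]{A Hoffmann-J{\o}rgensen inequality for vector-valued linear statistics of Hermitian DPP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
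We prove the Hoffmann-J{\o}rgensen moment inequality for all determinantal point processes with Hermitian kernels. Let $S$ be an integrable linear statistic with values in a separable Banach space, and let $a$ be any vector. For $p\ge1$, the $L^p$-norm of $\|S-a\|$ is at most $Cp$ times the sum of its median and the $L^p$-norm of the largest summand. The constant $C$ is absolute, and there is no variance term. For bounded summands we obtain exponential tails and a polynomial small ball estimate. Consequently, the supremum of countably many linear statistics with uniformly bounded summands is either almost surely infinite or exponentially integrable. The almost sure divergence of weighted Poincar\'e series proved by Lin, Qiu and Wang is an instance of this dichotomy. For Hilbert-valued statistics with small summands, we also give a necessary and sufficient condition for the law of large numbers for the norm.
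\end{abstract}

\maketitle

\section{Introduction}
Let $E$ be a locally compact Polish space with a Radon measure $\mu$, and let $K$ be a locally trace class operator on $L^2(E,\mu)$ with $0\le K\le1$. It induces a determinantal point process $\PP=\PP_K$ with intensity measure $\mathrm{d}\rho(x)=K(x,x)\,\mathrm{d}\mu(x)$; see \cite{So,Ly2}. We call such a process a \emph{Hermitian DPP}. If $B$ is a separable Banach space and $F\in L^1(\rho;B)$, then the linear statistic
\[
S_F(X)=\sum_{x\in X}F(x)
\]
converges absolutely for almost every configuration $X$. For $a\in B$, put
\[
Z(X)=\|S_F(X)-a\|,\qquad F^*(X)=\sup_{x\in X}\|F(x)\|,\qquad F^*(\emptyset)=0.
\]

Vector-valued statistics arise in the Patterson--Sullivan interpolation of Bufetov and Qiu \cite{BQ}. There $K$ is the reproducing kernel of the Bergman space $A^2(\D)$, and simultaneous interpolation at $z\in\D$ is governed by the $A^2(\D)$-valued sums
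\begin{equation}\label{theta}
\Theta_N(X)=\sum_{x\in X,\ d_{\mathrm h}(z,x)<N}e^{-sd_{\mathrm h}(z,x)}K(\cdot,x),
\end{equation}
where $d_{\mathrm h}$ is the hyperbolic distance. By \cite[Proposition~1.13]{BQ}, we have $\sup_N\E\|\Theta_N\|^2=\infty$ for $1<s\le3/2$. A large mean could be caused by rare configurations, so this does not by itself describe a typical one. For $1<s<3/2$, Lin, Qiu and Wang \cite{LQW} proved that $\Theta_N$ is almost surely unbounded. They obtained this from a law of large numbers for $\|\Theta_N\|^2$, by estimating integrals of the Bergman kernel in up to four variables.

For independent summands, the passage from means to typical values needs no computation. The inequality of Hoffmann-J{\o}rgensen \cite{HJ} bounds the moments of a Banach-valued sum by a quantile and the largest summand; see \cite[Chapter~6]{LT}. We show that the same principle holds for every Hermitian DPP. Write $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\Med Z$ for a median of $Z$. The letters $C,c,\kappa$ denote positive absolute constants.

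\begin{theorem}\label{thm-HJ}
For every Hermitian DPP, every separable Banach space $B$, every $F\in L^1(\rho;B)$, every $a\in B$ and every $p\ge1$,
\[
\|Z\|_p\le Cp\,\big(\Med Z+\|F^*\|_p\big).
\]
\end{theorem}

The factor $p$ is optimal up to a logarithm. Indeed, diagonal kernels and $F=1$ give binomial approximations to a Poisson variable of mean one, whose $L^p$-norm has order $p/\log p$. For independent summands the optimal order is $p/\log p$, by Talagrand \cite{Ta}.

Theorem~\ref{thm-HJ} comes from a more precise statement for bounded summands. Set
\[
\|Z\|_{\psi_1}=\inf\{\theta>0:\E e^{Z/\theta}\le2\}.
\]

\begin{theorem}\label{thm-bdd}
In the setting of Theorem~\ref{thm-HJ}, assume that $\|F(x)\|\le u$ for all $x$. Then for every $r\ge0$ with $\PP(Z\le r)>0$,
\[
\|Z\|_{\psi_1}\le\frac{C(r+u)}{\PP(Z\le r)^{\kappa}}.
\]
In particular, if $M=\E Z+u>0$, then for all $t,\varepsilon>0$,
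\begin{equation}\label{two-sided}
\PP(Z\ge tM)\le2e^{-ct},\qquad \PP(Z+u\le\varepsilon M)\le C\varepsilon^{c}.
\end{equation}
\end{theorem}

Above the size of one summand, norms of determinantal statistics thus satisfy analogues of Borell's lemma \cite{Bo} and of Lata{\l}a's small ball estimate \cite{La} for log-concave measures, although with a worse small ball exponent.

The earlier inequalities that apply to arbitrary norms work at a different scale. Pemantle and Peres \cite{PP} bound the fluctuations of $Z$ at the scale $u\sqrt{\rho(E)}$. On a finite set, Adamczak and Polaczyk \cite[Theorem~2.3]{AP} obtain the scale $(\sum_{x\in E}\|F(x)\|^2)^{1/2}$. These scales can greatly exceed $Z$ itself. For the eigenvalues of an $n\times n$ Haar unitary matrix and $F(x)=x$, for example, $\E|S_F|^2=1$ while $\int|F|^2\,\mathrm{d}\rho=n$. For scalar statistics, Bernstein inequalities with the true variance are due to Breuer and Duits \cite{BD} and to Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST}; see also the scalar Khintchine inequalities in \cite{FFQ}. The vector-valued version \cite[Theorem~3]{BGST} concerns Euclidean norms and depends on the dimension. To our knowledge, Theorems~\ref{thm-HJ} and~\ref{thm-bdd} are the first dimension-free comparisons of moments with quantiles for general Hermitian DPP and general norms that involve no variance parameter.

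Our first application is a counterpart of Fernique's theorem \cite{Fe}.

\begin{corollary}\label{cor}
Let $\PP$ be a Hermitian DPP.

\textup{(i)} Let $f_1,f_2,\ldots\in L^1(\rho)$ be uniformly bounded and let $a_1,a_2,\ldots\in\C$. Then $\sup_j|S_{f_j}-a_j|$ either is almost surely infinite or has finite $\psi_1$-norm.

\textup{(ii)} Let $\mathcal B$ be a separable Banach space of Borel functions on $E$. Let $\omega_N$ be compactly supported Borel weights with $|\omega_N(x)f(x)|\le u\|f\|_{\mathcal B}$ for all $N,x,f$, and put $\Lambda_N(f)=S_{\omega_Nf}$. If $\sup_N\E\|\Lambda_N\|_{\mathcal B^*}^p=\infty$ for some $1\le p<\infty$, then for almost every $X$ there is $f\in\mathcal B$ with $\sup_N|\Lambda_N(f)|=\infty$.
\end{corollary}

For $s\ge1$, the summands of \eqref{theta} satisfy
\begin{equation}\label{jump}
e^{-sd_{\mathrm h}(z,x)}K(x,x)^{1/2}\le e^{d_{\mathrm h}(0,z)}\,\frac{1-|x|}{1+|x|}\cdot\frac1{1-|x|^2}\le e^{d_{\mathrm h}(0,z)}.
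\end{equation}
Hence Corollary~\ref{cor} turns the mean square estimate of \cite{BQ} directly into \cite[Theorem~1.1]{LQW}, with the endpoint $s=3/2$ included.

Our second application concerns the law of large numbers. We regard complex Hilbert spaces as real ones.

\begin{theorem}\label{thm-LLN}
Let $\PP$ be a Hermitian DPP and $B$ a separable Hilbert space. Let $F_N\in L^1(\rho;B)$ satisfy $\|F_N(x)\|\le u_N$ for all $x$. Let $\Sigma_N$ be the covariance operator of $W_N=S_{F_N}-\E S_{F_N}$, and assume that $V_N=\E\|W_N\|^2>0$ and $u_N^2/V_N\to0$. Then
\[
\frac{\|W_N\|^2}{V_N}\to1\ \text{ in probability}\quad\Longleftrightarrow\quad\frac{\|\Sigma_N\|_{\mathrm{op}}}{V_N}\to0.
\]
If $\sum_N(\|\Sigma_N\|_{\mathrm{op}}+u_N^2)/V_N<\infty$, the convergence holds almost surely.
\end{theorem}

For \eqref{theta}, the inequality $\Var S_f\le\int f^2\,\mathrm{d}\rho$ and \eqref{jump} give $\|\Sigma_N\|_{\mathrm{op}}\le e^{2d_{\mathrm h}(0,z)}$. For $1<s<3/2$, it is shown in \cite[\S2]{LQW} that $\E\Theta_N$ is bounded and that $\E\|\Theta_N\|^2$ grows exponentially. So Theorem~\ref{thm-LLN} also gives \cite[Theorem~1.2]{LQW}. We do not prove such a law of large numbers in general Banach spaces, where our conclusion is \eqref{two-sided}.

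Three lemmas lead to Theorem~\ref{thm-bdd}. By a \emph{finite projection process} we mean $\PP_K$ for a finite set $E$ with counting measure and an orthogonal projection $K$.

\begin{keylem}\label{lem-A}
Let $\PP$ be a finite projection process and $\|F(x)\|\le u$ for all $x$. If $\PP(Z>r)\le2^{-30}$, then $\|Z\|_{\psi_1}\le2^{24}(r+u)$.
\end{keylem}

\begin{keylem}\label{lem-B}
Let $\PP$ be a finite projection process and $\mathcal A$ an event with $\PP(\mathcal A)\le b<1$. Then $\PP$ is a finite convex combination of finite projection processes $\QQ$ on the same set, each with $\QQ(\mathcal A)\in\{0,b\}$.
\end{keylem}

\begin{keylem}\label{lem-C}
In the setting of Theorem~\ref{thm-bdd}, $S_F$ is a limit in law of $B$-valued linear statistics of finite projection processes whose summands have norm at most $u$.
\end{keylem}

Lemma~\ref{lem-A} is the main step. The classical proof of such a bound stops the sum and uses the independence of what remains, which is unavailable here. Instead we rotate several independent copies, as in Fernique's proof \cite{Fe}. Our rotations act on the exterior algebra in which Lyons \cite{Ly1} represents the process, and they preserve the superposition of the copies. This action is classical, both in skew Howe duality \cite{Ho} and in the fermionic central limit theorem \cite{Hu}. Lemma~\ref{lem-B} plays the role of the localization lemma of Lov\'asz and Simonovits \cite{LS}. Lemma~\ref{lem-C} is a standard discretization; compare \cite{Ly2}.

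\begin{remark*}
For finite $E$, the proof of Theorem~\ref{thm-bdd} uses only that $B$ is an abelian group and that $\|\cdot\|$ is nonnegative, even and subadditive. Taking a word length on $\mathbb Z^E$ gives an isoperimetric statement. If $\PP(\mathcal A)\ge1/2$, then with probability at least $1-2e^{-cm}$ the indicator $\one_X$ is a sum of at most $m$ terms $\pm\one_Y$, where each $Y$ is a member of $\mathcal A$ or a singleton.
\end{remark*}

Before proving the lemmas, we deduce Theorems~\ref{thm-bdd} and~\ref{thm-HJ} and Corollary~\ref{cor}.

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-bdd} from Lemmas~\ref{lem-A}, \ref{lem-B} and~\ref{lem-C}.}
We may assume $u>0$. First let $\PP$ be a finite projection process. Put $\delta=2^{-30}$, $b=1-\delta$ and $q(t)=\PP(Z\le t)$. We claim that
\begin{equation}\label{growth}
q(2^{30}t)\ge(1+\delta/2)\,q(t)\qquad\text{whenever $t\ge u$ and $q(t)\le b$.}
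\end{equation}
Decompose $\PP$ by Lemma~\ref{lem-B} with $\mathcal A=\{Z\le t\}$. If a component $\QQ$ has $\QQ(\mathcal A)=b$, then by Lemma~\ref{lem-A} the $\psi_1$-norm of $Z$ under $\QQ$ is at most $2^{25}t$. Hence
\[
\QQ(Z\le2^{30}t)\ge1-2e^{-32}\ge1-\delta/2\ge(1+\delta/2)\,\QQ(\mathcal A).
\]
The inequality between the two extreme terms is trivial if $\QQ(\mathcal A)=0$. Averaging over the components gives \eqref{growth}.

Let $t_j=2^{30j}(r+u)$, and let $j\ge0$ be the first index with $q(t_j)>b$. By \eqref{growth}, $(1+\delta/2)^jq(r)\le1$. Thus $2^{30j}\le q(r)^{-\kappa}$, where $\kappa=30\log2/\log(1+\delta/2)$. Lemma~\ref{lem-A} now gives
\[
\|Z\|_{\psi_1}\le2^{25}t_j\le2^{25}(r+u)\,q(r)^{-\kappa}.
\]

In the general case, Lemma~\ref{lem-C} provides variables $Z_\ell$ of the kind just treated that converge to $Z$ in law. For $r'>r$ we have $\liminf_\ell\PP(Z_\ell\le r')\ge\PP(Z\le r)$. So if $\theta>2^{25}(r'+u)\PP(Z\le r)^{-\kappa}$, then $\E e^{Z_\ell/\theta}\le2$ for large $\ell$, and $\E e^{Z/\theta}\le2$ by Fatou's lemma. Letting $r'\downarrow r$ proves the main assertion.

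The first bound in \eqref{two-sided} follows by taking $r=2\E Z$. The second is trivial if $\varepsilon M<u$. Otherwise take $r=\varepsilon M-u$. Since $\E Z\le\|Z\|_{\psi_1}$, we get $M\le(2^{25}+1)\,\varepsilon M\,\PP(Z\le r)^{-\kappa}$, which is the required bound. \qed

\medskip
\noindent\emph{The derivation of Theorem~\ref{thm-HJ} from Theorem~\ref{thm-bdd}.}
Put
\[
u=\inf\{t\ge0:\rho(\|F\|>t)\le1/4\},\qquad D=\{\|F\|>u\},\qquad h=\|F\|\one_D.
\]
Then $\rho(D)\le1/4$. A set $A$ with $\rho(A)<\infty$ contains no point of $X$ with probability $\det(1-\one_AK\one_A)\le e^{-\rho(A)}$. Therefore
\[
\PP(F^*>t)\ge\tfrac12\min\{1,\rho(\|F\|>t)\},\qquad t>0.
\]
The right side is at least $1/8$ for $t<u$, and at least $\rho(h>t)/2$ for all $t>0$. Hence
\begin{equation}\label{trunc}
u\le8\|F^*\|_1,\qquad\int h^p\,\mathrm{d}\rho\le2\|F^*\|_p^p.
\end{equation}

Let $Z_0=\|S_{F\one_{E\setminus D}}-a\|$, so that $Z\le Z_0+S_h$. We have $\PP(Z_0\le\Med Z)\ge\frac12-\rho(D)\ge\frac14$. Theorem~\ref{thm-bdd} and the inequality $y^p\le p^pe^y$, $y\ge0$, give
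\[
\|Z_0\|_p\le2p\|Z_0\|_{\psi_1}\le Cp\,(\Med Z+u).
\]
With $\nu=\#(X\cap D)$, H\"older's inequality gives $S_h^p\le\nu^pS_{h^p}\le p^pe^\nu S_{h^p}$. By Hadamard's inequality, the $k$-th correlation measure of $\PP$ is at most $\rho^{\otimes k}$. Expanding the product below, we get
\[
\E[e^\nu S_{h^p}]=e\,\E\sum_{x\in X}h(x)^p\prod_{y\in X\setminus\{x\}}\big(1+(e-1)\one_D(y)\big)\le e^{1+(e-1)/4}\int h^p\,\mathrm{d}\rho.
\]
By \eqref{trunc}, $\|S_h\|_p\le10p\|F^*\|_p$ and $u\le8\|F^*\|_p$. The theorem follows. \qed

\medskip
\noindent\emph{The derivation of Corollary~\ref{cor} from Theorem~\ref{thm-bdd}.}
If the supremum in (i) is finite with positive probability, then it is at most some $r$ with positive probability. Theorem~\ref{thm-bdd} in $\C^m$ with the maximum norm bounds the $\psi_1$-norm of $\max_{j\le m}|S_{f_j}-a_j|$ uniformly in $m$. Monotone convergence proves (i).

For (ii), apply (i) to the functions $\omega_Nf$, where $f$ runs over a countable dense subset of the unit ball of $\mathcal B$. The supremum is $\sup_N\|\Lambda_N\|_{\mathcal B^*}$. It is not in $L^p$, so it is almost surely infinite. The Banach--Steinhaus theorem then provides $f$. \qed

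\section{The proof of Lemma~\ref{lem-A}}
Throughout this section $E=\{1,\dots,d\}$, and $K$ is the orthogonal projection onto an $n$-dimensional subspace $H\subset\C^d$. We write $[n]=\{1,\dots,n\}$. Subsets of $E$ are identified with their indicators, so that $X_1+\dots+X_m\in\mathbb Z^E$. We extend $S_F$ additively to $\mathbb Z^E$.

\subsection{The expression for independent copies}
For an orthonormal basis $f_1,\dots,f_d$ of $\C^d$ and $I=\{i_1<\dots<i_k\}$, put $f_I=f_{i_1}\wedge\dots\wedge f_{i_k}$. These vectors form an orthonormal basis of the exterior algebra $\mathcal F=\bigwedge\C^d$. We use two bases of $\C^d$: the standard basis $(e_i)$, and an orthonormal basis $(\phi_i)$ whose first $n$ vectors span $H$.

We regard $\Phi\in\mathcal F$ as the function $\Phi(X)=\langle\Phi,e_X\rangle$ of $X\subset E$. Functions of $X$ then act on $\mathcal F$ by multiplication, and a unit vector $\Phi$ defines a probability law $|\Phi|^2$. For
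\[
\Psi=\phi_1\wedge\dots\wedge\phi_n
\]
this law is $\PP_K$, since $|\Psi(X)|^2=\det[K(x,y)]_{x,y\in X}$ when $\#X=n$. In the same way, a unit vector of $\mathcal F^{\otimes m}$ defines a law on $m$-tuples of configurations. On $\bigwedge^n\C^d$ we define the \emph{level operator} $\mathcal D$ by
\[
\mathcal D\phi_I=\#(I\setminus[n])\,\phi_I,\qquad\#I=n.
\]

Let $\epsilon_1,\dots,\epsilon_m$ be the standard basis of $\C^m$. We identify $\mathcal F^{\otimes m}$ unitarily with $\bigwedge(\C^d\otimes\C^m)$ by placing the $j$-th factor in $\bigwedge(\C^d\otimes\epsilon_j)$ and taking the wedge product in the order $j=1,\dots,m$. For $v\in SU(m)$, the map $1\otimes v$ induces a unitary operator $R_v$ on $\mathcal F^{\otimes m}$, and $v\mapsto R_v$ is a representation.

Let $(f_i)$ be any orthonormal basis of $\C^d$. For $\mathbf I=(I_1,\dots,I_m)$, put
\[
f_{\mathbf I}=f_{I_1}\otimes\dots\otimes f_{I_m},\qquad J_i(\mathbf I)=\{j:i\in I_j\}.
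\]
Then $f_{\mathbf I}$ is a wedge product of the vectors $f_i\otimes\epsilon_j$ with $i\in I_j$. Ordering them first by $i$ and then by $j$ produces a sign $\sigma(\mathbf I)$. Since $1\otimes v$ preserves each subspace $f_i\otimes\C^m$, we obtain
\begin{equation}\label{minors}
\langle R_vf_{\mathbf I},f_{\mathbf I'}\rangle=\sigma(\mathbf I)\sigma(\mathbf I')\prod_{i=1}^d\det v\big[J_i(\mathbf I'),J_i(\mathbf I)\big].
\end{equation}
Here $v[J',J]$ is the submatrix with rows $J'$ and columns $J$. Its determinant is read as $0$ if $\#J'\ne\#J$, and as $1$ if both sets are empty. In particular, \eqref{minors} vanishes unless $\sum_jI_j=\sum_jI'_j$. Applied to the bases $(e_i)$ and $(\phi_i)$ respectively, the formula gives two properties:
\begin{itemize}
\item[(P1)] $R_v$ commutes with multiplication by any function of $X_1+\dots+X_m$;
\item[(P2)] $R_v\Psi^{\otimes m}=\Psi^{\otimes m}$.
\end{itemize}

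\subsection{The estimate for the level of an averaged function}
Averaging over one independent copy produces a vector of low level, whatever function is averaged.

\begin{lemma}\label{lem-level}
Let $X,X'$ be independent with law $\PP_K$. For $G:\mathbb Z^E\to\C$, put $g(Y)=\E\,G(Y+X')$. Then
\[
\big\|(1+\mathcal D)^{1/2}(g\Psi)\big\|^2\le\E|G(X+X')|^2.
\]
\end{lemma}

\begin{proof}
Define $L:\bigwedge^n\C^d\to\mathcal F^{\otimes2}$ by $L\Phi=\Phi\otimes\Psi$. Let $v\in SU(2)$, so that $v_{22}=\overline{v_{11}}$. By \eqref{minors}, $\langle R_vL\phi_I,L\phi_{I'}\rangle=0$ for $I\ne I'$, and
\[
\langle R_vL\phi_I,L\phi_I\rangle=v_{11}^{\#(I\setminus[n])}\,v_{22}^{\#([n]\setminus I)}=|v_{11}|^{2\#(I\setminus[n])}.
\]
The Haar average $\Pi=\int_{SU(2)}R_v\,\mathrm{d}v$ is the orthogonal projection onto the invariant vectors. Under the Haar measure, $|v_{11}|^2$ is uniform on $[0,1]$. Therefore
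\[
L^*\Pi L=(1+\mathcal D)^{-1},
\]
which means that $U=\Pi L(1+\mathcal D)^{1/2}$ is an isometry.

Let $\Omega(Y,Y')=G(Y+Y')\Psi(Y)\Psi(Y')$. Then $\|\Omega\|^2=\E|G(X+X')|^2$ and $L^*\Omega=g\Psi$. By (P1) and (P2), $\Pi\Omega=\Omega$. Hence $(1+\mathcal D)^{1/2}(g\Psi)=U^*\Omega$, and this vector has norm at most $\|\Omega\|$.
\end{proof}

\subsection{The estimate for vectors of low level}
Fix $r\ge0$ and put $\tau=\PP_K(Z>r)$. We begin with the subspace
\[
\mathcal L=\operatorname{span}\{\phi_I:\#(I\triangle[n])\le1\}\subset\mathcal F.
\]

\begin{lemma}\label{lem-one}
For every $\Xi\in\mathcal L$ we have $\|\one_{\{Z>r+u\}}\Xi\|^2\le\tau\|\Xi\|^2$.
\end{lemma}

\begin{proof}
For $f\in\C^d$, the operator $c_f\Phi=f\wedge\Phi$ has norm $\|f\|$. It sends $e_X$ into the span of the vectors $e_{X\cup\{x\}}$, and $c_f^*$ sends $e_X$ into the span of the vectors $e_{X\setminus\{x\}}$. Adding or removing one point changes $Z$ by at most $u$. So for $A=c_f$ and for $A=c_f^*$,
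\[
\|\one_{\{Z>r+u\}}A\Psi\|=\|\one_{\{Z>r+u\}}A\one_{\{Z>r\}}\Psi\|\le\sqrt\tau\,\|f\|.
\]
Every $\Xi\in\mathcal L$ has the form $c_f\Psi+\alpha\Psi+c_h^*\Psi$ with $f\in H^\perp$, $\alpha\in\C$ and $h\in H$, and then $\|\Xi\|^2=\|f\|^2+|\alpha|^2+\|h\|^2$. The three terms are supported on configurations of the different sizes $n+1$, $n$ and $n-1$. They therefore stay orthogonal after multiplication by $\one_{\{Z>r+u\}}$, and the lemma follows.
\end{proof}

Next we rotate a vector of low level together with many copies of $\Psi$. After the rotation, each tensor factor lies almost entirely in $\mathcal L$.

\begin{lemma}\label{lem-low}
Let $\Phi$ belong to the span of the eigenvectors of $\mathcal D$ with eigenvalue at most $k$. Then for every integer $m\ge2$,
\[
\|\one_{\{Z>2m(r+u)\}}\Phi\|^2\le\Big(3m\tau+\frac{4k^2}{m}\Big)\|\Phi\|^2.
\]
\end{lemma}

\begin{proof}
Assume $\|\Phi\|=1$ and write $\Phi=\sum_I\alpha_I\phi_I$. Choose $v\in SU(m)$ whose first column has all entries equal to $m^{-1/2}$, and put
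\[
\Omega=R_v\big(\Phi\otimes\Psi^{\otimes(m-1)}\big).
\]
Let $(Y_1,\dots,Y_m)$ have law $|\Omega|^2$. Let $X_1,\dots,X_m$ be independent, where $X_1$ has law $|\Phi|^2$ and the others have law $\PP_K$. By (P1) and the unitarity of $R_v$,
\begin{equation}\label{superposition}
X_1+\dots+X_m\ \overset{\mathrm{law}}{=}\ Y_1+\dots+Y_m.
\end{equation}

We now use \eqref{minors} to expand $\Omega$ in the basis $(\phi_{\mathbf I'})$. The term $\alpha_I\phi_I$ contributes to $\phi_{\mathbf I'}$ only if
\[
\sum_{j=1}^m\one_{I'_j}=\one_I+(m-1)\one_{[n]}.
\]
This equation determines $I$ from $\mathbf I'$. It says that the sets $I'_j\triangle[n]$, $1\le j\le m$, are disjoint and have union $I\triangle[n]$. When it holds, the factors in \eqref{minors} are as follows:
\begin{itemize}
\item for $i\notin I\triangle[n]$, the factor is $1$;
\item for $i\in I\setminus[n]$, it is an entry of the first column of $v$;
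\item for $i\in[n]\setminus I$, it is the minor complementary to such an entry.
\end{itemize}
As $v$ is unitary, the factors of the last two kinds have modulus $m^{-1/2}$. Thus
\[
|\langle\Omega,\phi_{\mathbf I'}\rangle|^2=|\alpha_I|^2\,m^{-\#(I\triangle[n])}.
\]
These numbers are the probabilities of the outcomes of a simple experiment. Choose $I$ with probability $|\alpha_I|^2$, throw the elements of $I\triangle[n]$ independently and uniformly into $m$ boxes, and let $I'_j\triangle[n]$ be the content of box $j$. At most $2k$ elements are thrown.

Fix $j$. Write $\Omega=\Omega'+\Omega''$, where $\Omega'$ is obtained by applying the orthogonal projection onto $\mathcal L$ in the $j$-th factor. Then $\|\Omega''\|^2$ is the probability that box $j$ receives at least two elements. Hence
\[
\|\Omega''\|^2\le\binom{2k}{2}m^{-2}\le\frac{2k^2}{m^2}.
\]
Lemma~\ref{lem-one} is a bound on an operator norm, so it remains valid after tensoring with the identity in the other factors. Applying it to $\Omega'$ gives
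\[
\PP\big(Z(Y_j)>r+u\big)\le\big(\sqrt\tau+\|\Omega''\|\big)^2\le2\tau+\frac{4k^2}{m^2}.
\]
By \eqref{superposition}, the triangle inequality and a union bound,
\[
\PP\big(\|S_F(X_1+\dots+X_m)-ma\|>m(r+u)\big)\le2m\tau+\frac{4k^2}{m}.
\]
Finally,
\[
Z(X_1)\le\|S_F(X_1+\dots+X_m)-ma\|+\sum_{j=2}^mZ(X_j),
\]
and the last sum exceeds $mr$ with probability at most $m\tau$. This proves the lemma.
\end{proof}

\subsection{The conclusion for $Z$: the proof of Lemma~\ref{lem-A}}
\begin{proof}[Proof of Lemma~\ref{lem-A}]
The variable $Z$ is bounded, and we may assume that it is not almost surely zero. So there is $\lambda>0$ with $\E e^{2\lambda Z}=2$, and $\|Z\|_{\psi_1}=1/(2\lambda)$. We apply Lemma~\ref{lem-level} to
\[
G(\xi)=\exp\big(\lambda\|S_F(\xi)-2a\|\big),\qquad\xi\in\mathbb Z^E.
\]
The triangle inequality gives
\[
Z(X)-Z(X')\le\|S_F(X+X')-2a\|\le Z(X)+Z(X').
\]
Hence $\E\,G(X+X')^2\le4$ and, by Jensen's inequality,
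\begin{equation}\label{g-lower}
g\ge e^{\lambda Z}\,\E e^{-\lambda Z}\ge2^{-1/2}e^{\lambda Z}.
\end{equation}

Write $g\Psi=\Phi'+\Phi''$, where $\Phi'$ collects the levels at most $62$ and $\Phi''$ the levels at least $63$. Lemma~\ref{lem-level} gives $\|\Phi'\|^2+64\|\Phi''\|^2\le4$, so $\|\Phi'\|\le2$ and $\|\Phi''\|\le1/4$.

Apply Lemma~\ref{lem-low} to $\Phi'$ with $k=62$ and $m=2^{21}$. Since $\tau\le2^{-30}$,
\[
3m\tau+\frac{4k^2}{m}\le3\cdot2^{-9}+2^{-7}\le2^{-6}.
\]
With $t=2^{22}(r+u)$, it follows that
\[
\|\one_{\{Z>t\}}\,g\Psi\|\le\tfrac18\|\Phi'\|+\|\Phi''\|\le\tfrac12.
\]
By \eqref{g-lower}, $\E[e^{2\lambda Z}\one_{\{Z>t\}}]\le1/2$. Therefore
\[
2=\E e^{2\lambda Z}\le e^{2\lambda t}+\tfrac12,
\]
and so $1/(2\lambda)\le t/\log(3/2)\le2^{24}(r+u)$.
\end{proof}

\section{The proof of Lemma~\ref{lem-B}}
Call $x\in E$ \emph{free} if $0<\PP(x\in X)<1$. We argue by induction on the number of free points. If there are none, then $\PP$ is a point mass, and $\PP(\mathcal A)\le b<1$ forces $\PP(\mathcal A)=0$.

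Otherwise, choose a free point $x$ and put $p=\PP(x\in X)$. Let $\PP_0$ and $\PP_1$ be the laws of $X$ conditioned on $x\notin X$ and on $x\in X$. Let $H$ be the range of $K$. For $\theta>0$, let $H_\theta$ be the image of $H$ under multiplication of the $x$-th coordinate by $\theta$. This map multiplies $\Psi(X)$ by $\theta$ when $x\in X$ and leaves it unchanged otherwise. So the projection onto $H_\theta$ induces the law
\[
\frac{(1-p)\,\PP_0+p\theta^2\,\PP_1}{1-p+p\theta^2}.
\]
The orthogonal projections form a compact set, and $\PP_K$ depends continuously on $K$. Hence the whole closed segment $[\PP_0,\PP_1]$ consists of finite projection processes. Its endpoints have fewer free points than $\PP$.

If $\PP_0(\mathcal A)\le b$ and $\PP_1(\mathcal A)\le b$, we apply the induction hypothesis to both. If $\PP_i(\mathcal A)>b$ for some $i$, then $\PP_{1-i}(\mathcal A)\le b$, and there is $\QQ\in[\PP,\PP_i]$ with $\QQ(\mathcal A)=b$. In this case $\PP$ is a convex combination of $\QQ$ and $\PP_{1-i}$, and we apply the induction hypothesis to $\PP_{1-i}$. \qed

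\section{The proof of Lemma~\ref{lem-C}}
Convergence in law on $B$ is metrizable, so we may approximate in stages. The function $F$ is a limit in $L^1(\rho;B)$ of compactly supported simple functions bounded by $u$, and $\E\|S_F-S_{F'}\|\le\int\|F-F'\|\,\mathrm{d}\rho$. We may therefore assume that $F=\sum_{i=1}^kb_i\one_{E_i}$, where the $E_i$ are disjoint relatively compact Borel sets and $\|b_i\|\le u$.

Put $D=\bigcup_iE_i$ and $K_D=\one_DK\one_D$. The statistic $S_F$ is determined by the numbers $\#(X\cap E_i)$, whose generating function is
\begin{equation}\label{gen}
\E\prod_{i=1}^kz_i^{\#(X\cap E_i)}=\det\Big(1+\sum_{i=1}^k(z_i-1)\one_{E_i}K_D\Big).
\end{equation}
Choose an orthonormal basis in each $L^2(E_i,\mu)$. Let $\mathcal E_{i,\ell}$ consist of its first $\ell$ vectors, or of all of them if there are fewer. Let $\pi_\ell$ be the projection onto the span of $\mathcal E_\ell=\bigsqcup_i\mathcal E_{i,\ell}$. It commutes with every $\one_{E_i}$, and $\pi_\ell K_D\pi_\ell\to K_D$ in trace norm.

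The matrix $A_\ell$ of $\pi_\ell K_D\pi_\ell$ satisfies $0\le A_\ell\le1$, so it induces a determinantal process on the finite set $\mathcal E_\ell$. The numbers of its points in the sets $\mathcal E_{i,\ell}$ have the generating function \eqref{gen} with $\pi_\ell K_D\pi_\ell$ in place of $K_D$. These numbers therefore converge jointly in law to the numbers $\#(X\cap E_i)$. If $F_\ell=b_i$ on $\mathcal E_{i,\ell}$, then $S_{F_\ell}\to S_F$ in law.

Finally, the matrix
\[
\begin{pmatrix}A_\ell&(A_\ell-A_\ell^2)^{1/2}\\(A_\ell-A_\ell^2)^{1/2}&1-A_\ell\end{pmatrix}
\]
is an orthogonal projection indexed by two copies of $\mathcal E_\ell$. Its process, restricted to the first copy, has kernel $A_\ell$. Extending $F_\ell$ by zero to the second copy finishes the proof. \qed

\section{The proof of Theorem~\ref{thm-LLN}}
\subsection{The estimate for the variance of the squared norm}
\begin{lemma}\label{lem-var}
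Let $\PP$ be a Hermitian DPP and $B$ a separable real Hilbert space. Let $F\in L^1(\rho;B)$ be bounded by $u$. Put $W=S_F-\E S_F$ and $V=\E\|W\|^2$, and let $\Sigma$ be the covariance operator of $W$. Then
\[
\big|\Var(\|W\|^2)-2\tr\Sigma^2\big|\le6u^2V.
\]
\end{lemma}

\begin{proof}
The approximating statistics of Lemma~\ref{lem-C} are tight, so by Theorem~\ref{thm-bdd} their norms are bounded in $\psi_1$. Also $\tr\Sigma^2=\E\langle W,W'\rangle^2$ for an independent copy $W'$. Hence all quantities in the lemma pass to the limit. We may thus assume that $\PP$ is a finite projection process and that $B=\R^m$.

Regard a real function $f$ on $E$ as a diagonal matrix, and put $T_f=(1-K)fK$. By the Cauchy--Binet formula, $\E e^{tS_f}$ is the determinant of $Ke^{tf}K$ on the range of $K$. Therefore $\E e^{tS_f}\,\E e^{-tS_f}=\det(1+A_t)$, where
\begin{align*}
A_t&=-Ke^{tf}(1-K)e^{-tf}K=t^2T_f^*T_f+O(t^3),\\
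\tr A_t&=\sum_{x,y}|K(x,y)|^2\big(\cosh(t(f(x)-f(y)))-1\big).
\end{align*}
Compare the coefficients of $t^2$ and $t^4$ in $\log\det(1+A_t)=\tr A_t-\frac12\tr A_t^2+O(t^6)$. The second and fourth cumulants of $S_f$ are
\begin{align*}
\mathfrak c_2(f)&=\tr T_f^*T_f=\frac12\sum_{x,y}|K(x,y)|^2(f(x)-f(y))^2,\\
\mathfrak c_4(f)&=\frac12\sum_{x,y}|K(x,y)|^2(f(x)-f(y))^4-6\tr(T_f^*T_f)^2.
\end{align*}

Now take $f=\langle\gamma,F\rangle$, with $\gamma$ a standard Gaussian vector in $\R^m$. The difference $\Var(\|W\|^2)-2\tr\Sigma^2$ is the sum over $i,j$ of the joint cumulants of $(W_i,W_i,W_j,W_j)$. By Wick's formula it equals
\[
\frac13\E_\gamma\mathfrak c_4(f)=\frac12\sum_{x,y}|K(x,y)|^2\|F(x)-F(y)\|^4-2\,\E_\gamma\tr(T_f^*T_f)^2.
\]
The first term lies in $[0,4u^2V]$. For the second, let $T_i=T_{F_i}$, where $F_i$ are the coordinates of $F$. Wick's formula gives
\[
\E_\gamma\tr(T_f^*T_f)^2=\tr\Big(\sum_iT_i^*T_i\Big)^2+\tr\Big(\sum_iT_iT_i^*\Big)^2+\sum_{i,j}\tr(T_i^*T_j)^2.
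\]
Since $|\tr A^2|\le\tr AA^*$, the last sum is bounded in modulus by the middle term. The positive matrices $\sum_iT_i^*T_i$ and $\sum_iT_iT_i^*$ both have trace $V$ and norm at most $u^2$. Thus $0\le\E_\gamma\tr(T_f^*T_f)^2\le3u^2V$, and the lemma follows.
\end{proof}

\subsection{The conclusion for $W_N$}
\begin{proof}[Proof of Theorem~\ref{thm-LLN}]
Put $\zeta_N=\|W_N\|^2/V_N$ and $\beta_N=\|\Sigma_N\|_{\mathrm{op}}/V_N$. Since $\tr\Sigma_N=V_N$, Lemma~\ref{lem-var} gives
\[
2\beta_N^2-\frac{6u_N^2}{V_N}\le\Var\zeta_N\le2\beta_N+\frac{6u_N^2}{V_N}.
\]
If $\beta_N\to0$, the upper bound shows that $\zeta_N\to1$ in $L^2$. Under the summability condition it shows that $\E\sum_N(\zeta_N-1)^2<\infty$, which gives almost sure convergence.

Conversely, suppose that $\zeta_N\to1$ in probability. By Theorem~\ref{thm-bdd}, the variables $\sqrt{\zeta_N}$ are bounded in $\psi_1$. Hence $\Var\zeta_N\to0$, and the lower bound forces $\beta_N\to0$.
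\end{proof}

\begin{thebibliography}{BGST}
\bibitem[AP]{AP} R.~Adamczak and B.~Polaczyk, \emph{Concentration inequalities for some negatively dependent binary random variables}, arXiv:2108.12636.
\bibitem[BGST]{BGST} R.~Bardenet, S.~Ghosh, H.~Simon-Onfroy and H.-S.~Tran, \emph{Small coresets via negative dependence: DPPs, linear statistics, and concentration}, arXiv:2411.00611.
\bibitem[Bo]{Bo} C.~Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974).
\bibitem[BD]{BD} J.~Breuer and M.~Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, Adv. Math. \textbf{265} (2014).
\bibitem[BQ]{BQ} A.~I.~Bufetov and Y.~Qiu, \emph{The Patterson--Sullivan interpolation of pluriharmonic functions for determinantal point processes on complex hyperbolic spaces}, arXiv:2101.09622.
\bibitem[FFQ]{FFQ} A.-H.~Fan, S.-L.~Fan and Y.~Qiu, \emph{Some properties of stationary determinantal point processes on $\mathbb Z$}, arXiv:1710.05352.
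\bibitem[Fe]{Fe} X.~Fernique, \emph{Int\'egrabilit\'e des vecteurs gaussiens}, C. R. Acad. Sci. Paris \textbf{270} (1970).
\bibitem[HJ]{HJ} J.~Hoffmann-J{\o}rgensen, \emph{Sums of independent Banach space valued random variables}, Studia Math. \textbf{52} (1974).
\bibitem[Ho]{Ho} R.~Howe, \emph{Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond}, Israel Math. Conf. Proc. \textbf{8} (1995).
\bibitem[Hu]{Hu} R.~L.~Hudson, \emph{A quantum-mechanical central limit theorem for anti-commuting observables}, J. Appl. Probab. \textbf{10} (1973).
\bibitem[La]{La} R.~Lata{\l}a, \emph{On the equivalence between geometric and arithmetic means for log-concave measures}, in: Convex Geometric Analysis, MSRI Publ. \textbf{34} (1999).
\bibitem[LT]{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem[LQW]{LQW} Z.~Lin, Y.~Qiu and K.~Wang, \emph{A law of large numbers for vector-valued linear statistics of Bergman DPP}, arXiv preprint, April 2024.
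\bibitem[LS]{LS} L.~Lov\'asz and M.~Simonovits, \emph{Random walks in a convex body and an improved volume algorithm}, Random Structures Algorithms \textbf{4} (1993).
\bibitem[Ly1]{Ly1} R.~Lyons, \emph{Determinantal probability measures}, Publ. Math. IH\'ES \textbf{98} (2003).
\bibitem[Ly2]{Ly2} R.~Lyons, \emph{Determinantal probability: basic properties and conjectures}, arXiv:1406.2707.
\bibitem[PP]{PP} R.~Pemantle and Y.~Peres, \emph{Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures}, Combin. Probab. Comput. \textbf{23} (2014).
\bibitem[So]{So} A.~Soshnikov, \emph{Determinantal random point fields}, Russian Math. Surveys \textbf{55} (2000).
\bibitem[Ta]{Ta} M.~Talagrand, \emph{Isoperimetry and integrability of the sum of independent Banach-space valued random variables}, Ann. Probab. \textbf{17} (1989).
\end{thebibliography}
\end{document}
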